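\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}

\newcommand{\vect}{\boldsymbol}
\newcommand{\iter}[2]{#1^{(#2)}}
\newcommand{\viter}[2]{\iter{\vect{#1}}{#2}}
\DeclareMathOperator{\st}{s.t.:}

\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}

\title{A Short Convergence Proof for a Superiorized Scaled Gradient Algorithm in Statistical Tomographic Image Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Helou, Zibetti and Miqueles for their superiorized, stabilized scaled gradient iteration. The hypotheses and the conclusion are unchanged. Completing a square in each coordinate turns two tangent inequalities into one linear recursion for the objective values, from which the theorem follows. No optimality conditions, subsequences or trapping in sublevel sets are needed. The same recursion yields a rate of convergence when the gradient is Lipschitz.
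\end{abstract}

\section{Introduction}

When photon counts are low, tomographic images are often reconstructed by maximizing a likelihood over the non-negative images. The resulting convex problems are large, and they are commonly solved by diagonally scaled gradient methods. These include \textsc{em}~\cite{shv82}, which scales each component of the gradient by the current pixel value; \textsc{os-em}~\cite{hul94}, which works through the data one block at a time; \textsc{ramla}~\cite{brp96}, which adds diminishing stepsizes; and \textsc{saem}~\cite{hcc14}, which averages several incremental passes. Superiorization~\cite{cdh10} perturbs such a method on purpose, in order to improve a secondary criterion such as total variation.

Helou, Zibetti and Miqueles~\cite{hzm17} introduced a stabilized method, \textsc{ssaem}. Their main result~\cite[Theorem~1]{hzm17} is that its objective values tend to the optimum under any perturbations that are asymptotically negligible relative to the stepsize, provided that the iterates stay bounded and non-negative. The objective need not be strictly convex, and the perturbations need not be summable. By comparison, the analysis of projected scaled gradient methods in~\cite{jcj16} assumes strong convexity and summable perturbations.

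In the present paper we prove that theorem in full by a simpler argument, which uses no result from~\cite{hzm17} and nothing beyond elementary calculus and convexity.

\subsection{The Original Argument}

The only earlier proof known to us is the one in~\cite{hzm17}. It has five steps.
\begin{enumerate}
\item The minimizers are characterized through a second, idealized scaling matrix.
\item The scaled gradient is shown to be eventually bounded away from zero at iterates whose objective value exceeds the optimum by a given amount~\cite[Proposition~5]{hzm17}. This is done by contradiction, with convergent subsequences of iterates and of matrices, and a case analysis at the limit.
\item The objective is expanded to first order along an iteration.
\item The iterations are divided according to whether they lie in a given sublevel set, and this set is shown to be visited infinitely often.
\item The excursions from the sublevel set are bounded.
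\end{enumerate}

We keep a version of the third step. The first two are replaced by an algebraic inequality, Proposition~\ref{prop:square}, which involves neither the objective function nor the iterates. The last two disappear, because this inequality gives one linear recursion that is valid at all late iterations, whether their objective values are high or low.

\subsection{Related Techniques}

Deducing convergence from a linear recursion is classical~\cite{pol87}. The closest model for our argument is the analysis of the Frank--Wolfe method with the open loop stepsizes of Dunn and Harshbarger~\cite{duh78}, as carried out by Xu~\cite[Theorem~3.3]{xu17} for uniformly continuous gradients. Comparing a gradient step with an adjustable fraction of the displacement towards a solution, at a cost quadratic in that fraction, is also a known device; see Nesterov~\cite{nes13}. Finally, a sign-dependent safeguard of the kind used in \textsc{ssaem} appears in Lin's multiplicative updates for non-negative matrix factorization~\cite{lin07}. Our contribution is to observe that this scaling, although singular and discontinuous, admits such a comparison uniformly up to the boundary of the orthant, and that this suffices for the whole theorem.

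\section{Algorithm Description}

Consider the problem
\begin{equation*}
   \begin{split}
      \min & \quad f(\vect x)\\
      \st  & \quad \vect x \in \mathbb R_+^n,
   \end{split}
\end{equation*}
where $f : \mathbb R^n \to \mathbb R$, and let $f^*$ be the infimum of $f$ on $\mathbb R_+^n$. We do not assume that $f^*$ is attained, or even that it is finite.

Fix positive numbers $\tau, p_1, \dots, p_n$. For $\vect x \in \mathbb R_+^n$ and $\vect g \in \mathbb R^n$, the stabilized scaling of~\cite{hzm17} is the diagonal matrix with entries
\begin{equation}\label{eq:scaling}
   \tilde D(\vect x, \vect g)_{jj} :=
   \begin{cases}
      x_j / p_j & \text{if}\quad g_j > 0,\\
      \max\{x_j, \tau\} / p_j & \text{if}\quad g_j \leq 0.
   \end{cases}
\end{equation}
With stepsizes $\lambda_k > 0$, the superiorized iteration is
\begin{equation}\label{eq:algo}
   \begin{split}
      \viter gk &= \nabla f(\viter xk) + \vect\epsilon_k, \qquad D^k = \tilde D(\viter xk, \viter gk),\\
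      \viter x{k + 1} &= \viter xk - \lambda_k D^k \viter gk + \viter sk.
   \end{split}
\end{equation}
This is the scheme of~\cite[Section~3.2]{hzm17} with its two half-steps written together. In applications, $\vect\epsilon_k$ is the error caused by processing the data incrementally and $\{\viter sk\}$ is the superiorization sequence. Only their sizes matter below.

\section{Theoretical Convergence Analysis}

\subsection{Convergence of the Objective Values}

We first compare the direction $-\tilde D(\vect x, \vect g)\vect g$ with the direction $\theta(\vect y - \vect x)$, which points at an arbitrary feasible $\vect y$. On a linear function with gradient $\vect g$, the former does at least as well as the latter, up to a multiple of $\theta^2$.

\begin{prop}\label{prop:square}
   For all $\vect x, \vect y \in \mathbb R_+^n$, $\vect g \in \mathbb R^n$ and $\theta > 0$,
   \begin{equation*}
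      \theta\,\vect g^T(\vect x - \vect y) - \vect g^T \tilde D(\vect x, \vect g)\vect g
      \leq \theta^2 \sum_{j = 1}^n \frac{p_j}4\left( x_j + \frac{y_j^2}\tau \right).
   \end{equation*}
\end{prop}
\begin{proof}
   Completing the square gives $bt - at^2 \leq b^2 / (4a)$ for $a > 0$. By~\eqref{eq:scaling} and $x_j, y_j \geq 0$, coordinate $j$ therefore contributes to the left side at most
   \begin{alignat*}{2}
      x_j\left( \theta g_j - g_j^2 / p_j \right) &\leq \theta^2 p_j x_j / 4 &\qquad&\text{if}\quad g_j > 0,\\
      \theta y_j |g_j| - \tau g_j^2 / p_j &\leq \theta^2 p_j y_j^2 / (4\tau) &&\text{if}\quad g_j \leq 0.
   \end{alignat*}
   Now sum over $j$.
\end{proof}

By convexity, a move along $\theta(\vect y - \vect x)$ reduces the gap $f(\vect x) - f(\vect y)$ at a rate proportional to $\theta$, while the loss in the proposition is of order $\theta^2$. The gap should thus end up no larger than a multiple of $\theta$, which we are free to make small. This is how we prove the theorem.

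\begin{theo}[Helou, Zibetti and Miqueles]\label{theo:main}
   Let $f$ be convex and continuously differentiable, and let $\{\viter xk\} \subset \mathbb R_+^n$ be a bounded sequence satisfying~\eqref{eq:algo}, where
   \begin{equation*}
      \lambda_k \to 0^+, \quad \sum_{k = 0}^\infty \lambda_k = \infty, \quad \vect\epsilon_k \to \vect 0 \quad\text{and}\quad \frac{\|\viter sk\|}{\lambda_k} \to 0.
   \end{equation*}
   Then $f(\viter xk) \to f^*$.
\end{theo}
\begin{proof}
   On bounded sets, $\nabla f$ is bounded and uniformly continuous. Hence $\viter gk$ and $D^k$ are bounded,
   $\viter x{k + 1} - \viter xk = -\lambda_k\bigl( D^k\viter gk + o(1) \bigr) \to \vect 0$,
   and both $\nabla f(\viter xk)$ and $\nabla f(\viter x{k + 1})$ equal $\viter gk + o(1)$.

   Fix $\vect y \in \mathbb R_+^n$, and let $C$ bound the sum in Proposition~\ref{prop:square} at all the points $\vect x = \viter xk$. For any fixed $\theta > 0$,
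   \begin{equation}\label{eq:key}
      \begin{split}
         & f(\viter x{k + 1}) - f(\viter xk) + \theta\lambda_k\bigl( f(\viter xk) - f(\vect y) \bigr)\\
         &\qquad \leq \nabla f(\viter x{k + 1})^T(\viter x{k + 1} - \viter xk) + \theta\lambda_k \nabla f(\viter xk)^T(\viter xk - \vect y)\\
         &\qquad = \lambda_k\left( -(\viter gk)^T D^k \viter gk + \theta\,(\viter gk)^T(\viter xk - \vect y) + o(1) \right)\\
         &\qquad \leq \lambda_k\bigl( C\theta^2 + o(1) \bigr).
      \end{split}
   \end{equation}
   Here the first step applies the tangent inequality $f(\vect u) - f(\vect v) \leq \nabla f(\vect u)^T(\vect u - \vect v)$ twice, the second uses the preceding paragraph, and the third is Proposition~\ref{prop:square}.

   From some index $\kappa$ on, the $o(1)$ term is at most $\theta^2$, and $\theta\lambda_k \leq 1$. In terms of $a_k := f(\viter xk) - f(\vect y) - (C + 1)\theta$, inequality~\eqref{eq:key} then gives
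   \begin{equation}\label{eq:rec}
      a_{k + 1} \leq (1 - \theta\lambda_k)a_k \qquad (k \geq \kappa).
   \end{equation}
   Since $0 \leq 1 - \theta\lambda_k \leq e^{-\theta\lambda_k}$, we get $a_k \leq |a_\kappa| \exp\bigl( -\theta\sum_{i = \kappa}^{k - 1}\lambda_i \bigr)$, and the right side tends to $0$. Thus
   \begin{equation*}
      \limsup_{k \to \infty} f(\viter xk) \leq f(\vect y) + (C + 1)\theta.
   \end{equation*}
   Let $\theta \to 0$ and then take the infimum over $\vect y$ to obtain $\limsup_k f(\viter xk) \leq f^*$. As $f(\viter xk) \geq f^*$ for every $k$, the proof is complete.
\end{proof}

\subsection{Rate of Convergence}

The lower bound in~\cite[Proposition~5]{hzm17} comes from a compactness argument and is not explicit. Recursion~\eqref{eq:rec}, in contrast, gives a rate as soon as the $o(1)$ term in~\eqref{eq:key} is quantified. We record this by-product, which plays no part in the proof above.

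\begin{coro}
   In addition to the hypotheses of Theorem~\ref{theo:main}, let $\nabla f$ be Lipschitz on bounded sets, and define
   \begin{equation*}
      \theta_\kappa := \sup_{k \geq \kappa}\left( \lambda_k + \|\vect\epsilon_k\| + \frac{\|\viter sk\|}{\lambda_k} \right)^{1/2}.
   \end{equation*}
   There is a constant $M$ such that, whenever $k > \kappa$ and $\theta_\kappa \leq 1$,
   \begin{equation*}
      f(\viter xk) - f^* \leq M\theta_\kappa + M\exp\left( -\theta_\kappa\sum_{i = \kappa}^{k - 1}\lambda_i \right).
   \end{equation*}
\end{coro}
\begin{proof}
   Let $\vect y$ be a cluster point of the iterates, so that $f(\vect y) = f^*$ by Theorem~\ref{theo:main}, and take $\theta = \theta_\kappa$. The $o(1)$ term in~\eqref{eq:key} is exactly
   \begin{equation*}
      \bigl( \nabla f(\viter x{k + 1}) - \viter gk \bigr)^T\frac{\viter x{k + 1} - \viter xk}{\lambda_k}
      + \frac{(\viter gk)^T\viter sk}{\lambda_k}
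      - \theta\,\vect\epsilon_k^T(\viter xk - \vect y).
   \end{equation*}
   We have $\viter x{k + 1} - \viter xk = O(\lambda_k)$, so $\nabla f(\viter x{k + 1}) - \viter gk = O(\lambda_k + \|\vect\epsilon_k\|)$ by the Lipschitz assumption. For $k \geq \kappa$ the displayed quantity is therefore at most $N\theta^2$, with $N$ independent of $k$ and $\kappa$, and also $\theta\lambda_k \leq 1$. Hence~\eqref{eq:rec} holds for $a_k := f(\viter xk) - f^* - (C + N)\theta$. Iterating it and using $a_\kappa \leq \sup_i f(\viter xi) - f^* < \infty$ gives the estimate.
\end{proof}

For example, suppose that $\lambda_k = \lambda_0 / \sqrt{k + 1}$, $\vect\epsilon_k = O(\lambda_k)$ and $\viter sk = O(\lambda_k^2)$, which allows non-summable perturbations. The choice $\kappa = \lfloor k / 2 \rfloor$ gives $f(\viter xk) - f^* = O(k^{-1/4})$. We do not claim that this exponent is sharp.

\section{Conclusions}

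The convergence theorem for superiorized \textsc{ssaem} follows, under its original hypotheses, from a coordinatewise quadratic inequality and a linear recursion. The proof also explains the two branches of the scaling. A coordinate can exceed its target $y_j$ by at most $x_j$, so a scaling proportional to $x_j$ suffices when it is being decreased. It can lie far below its target even when $x_j = 0$, and the floor $\tau$ takes care of this when it is being increased. Nothing else about the scaling is used, so the proof applies unchanged to any bounded sequence of diagonal matrices with $D^k_{jj} \geq \iter xk_j / p_j$ when $\iter gk_j > 0$ and $D^k_{jj} \geq \tau / p_j$ otherwise.

\end{document}
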